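# Beyond the Union Bound: Exact All-Pattern Capacity of Dense Associative Memories

Claude

*Autonomous unpublished manuscript*

**Abstract.** A softmax associative memory can lose a stored pattern in two ways: one competitor can outscore it, or exponentially many weaker competitors can outweigh it together. Lucibello and Mézard computed the exponential load at which a typical pattern is lost, and gave a union bound for the load at which the first pattern is lost. We determine the latter load exactly.

Our main result is a variational formula for the log-odds against the worst pattern under its worst corruption of a given radius. It holds at every temperature, for every sub-Gaussian coordinate law, and for patterns correlated along a tree of any fixed depth. For standard Gaussian patterns it shows that the union bound is sharp. For anisotropic Gaussian patterns the union bound can be wrong at exponential order: the true capacity exponent can exceed it by a factor of more than $1.65$.

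We also allow the queries to be fitted to the stored patterns. For Gaussian patterns in dimension $N$ with any nonsingular covariance, whitening stores $2^{N/4+o(N)}$ patterns, and no query class of subexponential VC dimension does better. Giving each pattern its own freely chosen cue raises the capacity to $e^{N/(2e)+o(N)}$.

## 1. Introduction

Dense associative memories store exponentially many patterns, and their update rule is a softmax attention step [9, 12, 18]. Their capacity has two meanings. One can ask that a randomly chosen pattern be recalled, or that every stored pattern be recalled. The second requirement is decided by the most unfavorable patterns in an exponentially large sample, and it can be much more restrictive.

For $e^{\alpha N}$ random patterns at inverse temperature $\lambda$, Lucibello and Mézard [13] found the exact typical-pattern threshold. For the all-pattern threshold $\alpha_c(\lambda)$ they obtained a lower bound, by summing the failure probabilities of the individual patterns. These failures are dependent, since one unusual pattern can capture many others. The exact threshold was left undetermined even for Gaussian patterns.

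We compute the worst log-odds to exponential order (Theorem 1). For independent patterns, $\alpha_c$ is the smaller of the values of two convex programs (Theorem 2), which we solve in the standard Gaussian case (Theorem 3). The programs contain a constraint that the union bound omits, and this constraint changes the exponent for anisotropic patterns (Theorem 4). We then find the capacity with trained queries (Theorem 5). Further results cover fixed points, clustered patterns, and rotationally invariant ensembles.

**Relation to prior work.** Exponential lower bounds on capacity appear in [9, 18]. Work following [13] treats patterns on a manifold [1], multilayer hetero-association [2], and thermal noise [16]. The exponent $\frac14\log2$ also occurs in stochastic separation theorems [11], whose bounds are optimal for the expected number of inseparable pairs. We ask whether such a pair actually occurs. Points that are close to unusually many others are known as hubs [17]. The closest predecessor of our result on free cues is the threshold for convex position of uniform points in a ball [3].

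Several ideas in the proof are established. Entropy constraints along a path come from the generalized random energy model [10]. Park [15] uses them to obtain retrieval thresholds for one fixed query against tree-correlated distractors. We use the same kind of constraint, and the clustered Gaussian model of that paper, but our query is selected from the sample, so constraints are needed on two branches at once. Checking every subconfiguration is the principle behind subgraph thresholds [6] and exponents of typical random codes [4, 14]. We also use truncated likelihood ratios as in [7], the relative entropy of a data-dependent selection as in [19], and averaging over coordinates as in [8].

## 2. Model and worst-case odds

Given patterns $\xi_1,\dots,\xi_P$ and a cue $c$, the memory forms the weights and the update

$$
p_v(c)=\frac{e^{\lambda\langle c,\xi_v\rangle}}{\sum_w e^{\lambda\langle c,\xi_w\rangle}},\qquad T(c)=\sum_v p_v(c)\,\xi_v .
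$$

Here $\lambda>0$ is fixed. For a corruption radius $r\ge0$, define

$$
R_N(\lambda,r)=\max_u\ \max_{|h|\le r\sqrt N}\ \log\sum_{v\ne u}e^{-\lambda\langle \xi_u+h,\ \xi_u-\xi_v\rangle}. \tag{1}
$$

The smallest of the weights $p_u(\xi_u+h)$ equals $(1+e^{R_N})^{-1}$. The memory *retrieves all patterns* if $R_N\to-\infty$ in probability, and it *fails* if $R_N\to+\infty$ in probability. The case $r=0$ is the all-pattern problem of [13]. We abbreviate "with probability tending to one" as w.h.p.

The patterns are indexed by the leaves of a tree of fixed depth $K$. Each node at level $\ell-1$ has $\lceil e^{\alpha_\ell N}\rceil$ children, where $\alpha_\ell>0$. Each node at level $\ell\ge1$ carries $N$ *letters* drawn from a law $\mu_\ell$ on a Polish space, and all letters are independent.

The pattern $\xi_u$ consists of $N$ blocks. Its $i$th block is a fixed function $\varphi$, with values in a Euclidean space, of the $i$th letters on the path to $u$. We assume that $\mathbb E e^{t|\varphi|^2}<\infty$ for some $t>0$. A union bound then gives a constant $B_0$ with

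$$
\max_u|\xi_u|\le B_0\sqrt N\quad\text{w.h.p.} \tag{2}
$$

Depth $K=1$ gives independent patterns. Vector-valued blocks allow anisotropic covariances.

## 3. An exact formula for the worst pattern

A target leaf and a competitor leaf span a *fork* $Y_k$, made of two paths that share exactly their first $k$ nonroot nodes, where $0\le k<K$. A *prefix* is a nonempty set $S$ of nonroot nodes of the fork that is closed under taking nonroot ancestors. Its budget $\alpha(S)$ is the sum of the rates $\alpha_\ell$ of its nodes. The tree contains $e^{N\alpha(S)+O(1)}$ placements of $S$.

Let $Q$ be a joint law for one letter at each node of $Y_k$ and one corruption block $h$. Write $x$ and $y$ for the resulting target and competitor blocks. For $k\le j\le K$, let $C_j$ consist of the target path together with the competitor path down to level $j$. We use three functionals:

- $D_S(Q)$ is the relative entropy of the letters on $S$ with respect to their product law.
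- $I_j(Q)$ is the expected relative entropy, with respect to their product law, of the letters outside $C_j$, conditionally on $h$ and the letters on $C_j$. In particular $I_K=0$.
- $\Delta(Q)=\mathbb E_Q\langle x+h,x-y\rangle$ is the target's score advantage.

Call $Q$ *feasible* if

$$
\mathbb E_Q|h|^2\le r^2\qquad\text{and}\qquad D_S(Q)\le\alpha(S)\ \text{ for every prefix }S. \tag{3}
$$

Put $A_j=\sum_{\ell>j}\alpha_\ell$.

**Theorem 1 (Worst-pattern log-odds).** *For every $\lambda>0$ and $r\ge0$, the ratio $R_N(\lambda,r)/N$ converges in probability to*

$$
G(\lambda,r)=\max_{0\le k<K}\ \max_{k\le j\le K}\ \sup_{Q\text{ feasible}}\big\{A_j-I_j(Q)-\lambda\Delta(Q)\big\}. \tag{4}
$$

*Hence the memory retrieves all patterns if $G<0$ and fails if $G>0$.*

Each supremum maximizes a concave function over a convex set. The constraints (3) say that forks resembling $Q$ occur in the sample. The index $j$ divides the competitor path into two parts. Its nodes down to level $j$ are selected together with the target, and $A_j-I_j$ is the growth rate of the number of continuations.

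*Proof idea; complete proof in Appendix A.* A truncated second moment produces many forks resembling $Q$, and by pigeonhole many of them share their part $C_j$. For the converse, take the worst target and draw a competitor according to its weight. The law of the selected fork satisfies the constraints because there are few placements to select from. Below the last node that carries a polynomial share of the weight, the weight is spread over independent subtrees, and concentration bounds its entropy by $N(A_j-I_j)+o(N)$. ∎

## 4. Independent patterns fail in two ways

Let $K=1$ and $\alpha=\alpha_1$. The three prefixes have relative entropies $D_x$, $D_y$ and $D_{xy}$, and we write $I=I_0$. The following infima run over laws with $D_{xy}<\infty$ and $\mathbb E|h|^2\le r^2$:

$$
\begin{aligned}
\alpha_{\rm pair}&=\inf_{\Delta(Q)\le0}\ \max\{D_x,\ D_y,\ D_{xy}/2\},\\
\alpha_{\rm bulk}&=\inf_Q\ \max\{D_x,\ I+\lambda\Delta_+\}.
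\end{aligned} \tag{5}
$$

Here $\Delta_+=\max(\Delta,0)$.

**Theorem 2 (All-pattern capacity).** *Assume that one of these laws has $\Delta<0$, and put*

$$
\alpha_c(\lambda,r)=\min\{\alpha_{\rm pair},\alpha_{\rm bulk}\}.
$$

*The memory retrieves all patterns if $\alpha<\alpha_c$ and fails if $\alpha>\alpha_c$.*

For $r=0$, the assumption says that two independent blocks satisfy $\langle x,y\rangle>|x|^2$ with positive probability. Above $\alpha_{\rm pair}$, one competitor outscores some target, and no temperature helps. Above $\alpha_{\rm bulk}$, some target is outweighed by the competitors that a typical sample supplies.

Let $J(q)=(q-1-\log q)/2$, the relative entropy of $\mathcal N(0,q)$ with respect to $\mathcal N(0,1)$. Put $\kappa_\lambda=\lambda-\lambda^2/2$ for $\lambda\le1$ and $\kappa_\lambda=1/2$ for $\lambda\ge1$. This is the typical-pattern threshold for standard Gaussian patterns [13].

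**Theorem 3 (Standard Gaussian patterns).** *Let the patterns be independent $\mathcal N(0,\mathrm{Id}_N)$ vectors, and let $q_\lambda\in(0,1)$ solve $J(q)=\kappa_\lambda q$. Then*

$$
\alpha_c(\lambda,0)=\min\Big\{\kappa_\lambda q_\lambda,\ \frac{\log2}{4}\Big\}. \tag{6}
$$

*For $0\le r<1/\sqrt2$, put*

$$
t_r=\frac{r+\sqrt{r^2+4}}{2\sqrt2},\qquad d(r)=J(t_r^2)+\frac12\big(t_r^{-1}-t_r\big)^2 .
$$

*If $\lambda\ge1$ and $J(\frac12+r^2)\le d(r)/2$, then $\alpha_c(\lambda,r)=d(r)/2$.*

The two terms in (6) cross at $\lambda\approx0.701$. The condition on $r$ holds numerically up to about $0.27$. For other radii the capacity is still given by (5). Formula (6) agrees with the union bound of [13], so its new content is the converse. Theorems 2 and 3 are proved in Appendix B.

## 5. The union bound counts competitors that do not exist

The constraint $D_y\le\alpha$ is inactive in Theorem 3. It matters when failures are caused by hubs. A hub may be exponentially unlikely to appear, yet capture so many targets when it does appear that the expected number of failures is large.

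**Theorem 4 (An exponential gap).** *Fix $\lambda>0$ and take $K=1$, $r=0$. Let each block be a centered Gaussian vector in $\mathbb R^{m+1}$ with covariance $\operatorname{diag}(\sigma,1,\dots,1)$. As $\sigma\to\infty$ and $m/\sigma\to\infty$,*

$$
\alpha_c=(2+o(1))\,\frac m\sigma .
$$

*However, the expected number of patterns with $p_u(\xi_u)\le\frac12$ grows exponentially in $N$ whenever*

$$
\alpha>\frac{1+\sqrt2}{2}\Big(\frac m\sigma+1\Big).
$$

The ratio of the two loads tends to $4(\sqrt2-1)\approx1.657$. Thus no estimate of the individual failure probabilities, however precise, can recover the capacity through a union bound. In terms of the full covariance $\Sigma$, the logarithm of the capacity in this regime is asymptotic to $2\operatorname{tr}\Sigma/\|\Sigma\|_{\rm op}$. The proof is in Appendix C.

## 6. Trained queries cannot beat whitening

An attention head can present the cue $F(\xi_u)$ in place of $\xi_u$, with $F$ fitted to the stored patterns. For a class $\mathcal F_N$ of maps $\mathbb R^N\to\mathbb R^N$, let $V_N$ be the VC dimension of the sets

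$$
B_F=\{(x,y):\langle F(x),y-x\rangle\ge0\},\qquad F\in\mathcal F_N .
$$

We make the usual measurability assumption on the class. For all linear maps, $V_N\le N^2$.

**Theorem 5 (Trained queries and free cues).** *Let there be $\lceil e^{\alpha N}\rceil$ independent $\mathcal N(0,\Sigma_N)$ patterns in $\mathbb R^N$, with $\Sigma_N$ nonsingular.*

1. *If $\alpha<\frac14\log2$, the map $F(x)=\Sigma_N^{-1}x$ with $\lambda=1$ gives $\min_u p_u(F(\xi_u))\to1$ in probability.*
2. *If $\alpha>\frac14\log2$ and $V_N\le e^{o(N)}$, then w.h.p. every $F\in\mathcal F_N$ leaves a pattern with $p_u(F(\xi_u))\le\frac12$ at all temperatures.*
3. *If $\alpha<\frac1{2e}$, then w.h.p. every pattern has cues that give it weight arbitrarily close to one. If $\alpha>\frac1{2e}$, then w.h.p. some pattern has weight at most $\frac12$ for every cue.*

Since $\frac14\log2\approx0.173$ and $\frac1{2e}\approx0.184$, there is an interval of loads in which good cues exist but no class of subexponential VC dimension can produce them. The keys remain the patterns themselves throughout. The proof is in Appendix D.

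## 7. How far does the formula reach?

**Fixed points.** Retrieval was defined through weights. The next result translates it into a statement about the update $T$.

**Proposition 6 (Attractors).** *If $G(\lambda,r)<0$ with $r>0$, then w.h.p. $T$ is a contraction of the ball of radius $r\sqrt N$ around every pattern, with a fixed point exponentially close to that pattern. Such an $r$ exists whenever $G(\lambda,0)<0$.*

*If $G(\lambda,0)>\max\{G(\beta,0),0\}$ for some $\beta>0$, then there is $\varepsilon>0$ such that w.h.p. some pattern has no fixed point of $T$ within distance $\varepsilon\sqrt N$. For standard Gaussian patterns and each $\alpha$, this applies to every $\lambda$ with $\alpha>\alpha_c(\lambda,0)$, with at most one exception.*

**Clustered patterns.** Take $K=2$, $r=0$ and

$$
\xi_{ab}=\sqrt\rho\,z_a+\sqrt{1-\rho}\,z_{ab},
$$

where $0<\rho<1$ and the $z$'s are independent standard Gaussian vectors. This is the key ensemble of [15].

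**Corollary 7 (Small clusters).** *There is $\varepsilon(\rho)>0$ such that the following holds for $\alpha_2<\varepsilon(\rho)$. If*

$$
\alpha_1+\alpha_2<\frac{\log2}{4}\qquad\text{and}\qquad\alpha_1+2\alpha_2<\frac12\log\frac2{1+\rho},
$$

*then all patterns are retrieved for every sufficiently large $\lambda$. If either inequality is strictly reversed, the memory fails for every $\lambda$.*

Thus correlation within sufficiently small clusters costs no capacity while $\rho<\sqrt2-1$.

**Rotationally invariant ensembles.** Suppose the patterns are independent and rotationally invariant in $\mathbb R^N$. Assume that $|\xi|/\sqrt N$ satisfies a large deviation principle at speed $N$, with a good rate function $H$ and $H(0)=\infty$. Such patterns need not have independent coordinates.

**Proposition 8 (Radial laws).** *For $r=0$, the conclusion of Theorem 2 holds with the infima in (5) taken over radii $a,b>0$ and cosines $s\in(-1,1)$, where*

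$$
D_x=H(a),\quad D_y=H(b),\quad I=H(b)-\tfrac12\log(1-s^2),\quad D_{xy}=D_x+I,\quad\Delta=a(a-bs).
$$

These three results are proved in Appendix E.

**What is not covered.** We do not determine subexponential factors in the capacity, or the behavior when $G=0$. For $r>0$ the threshold concerns retrieval in one step, and later iterations might repair some first-step errors. Heavy-tailed coordinates and trees of growing depth are outside Theorem 1.

## References

[1] B. Achilli, L. Ambrogioni, C. Lucibello, M. Mézard, E. Ventura. The capacity of modern Hopfield networks under the data manifold hypothesis. Preprint, 2025.

[2] E. Agliari, A. Barra, A. Ladiana, A. Lepre. Exponential capacity in multilayer hetero-associative neural networks. arXiv:2607.29554, 2026.

[3] I. Bárány, Z. Füredi. On the shape of the convex hull of random points. *Probab. Theory Related Fields* 77, 1988.

[4] A. Barg, G. D. Forney. Random codes: minimum distances and error exponents. *IEEE Trans. Inform. Theory* 48, 2002.

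[5] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* 36, 1989.

[6] B. Bollobás. Threshold functions for small subgraphs. *Math. Proc. Cambridge Philos. Soc.* 90, 1981.

[7] S. Chatterjee, P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.* 28, 2018.

[8] I. Csiszár. Sanov property, generalized I-projection and a conditional limit theorem. *Ann. Probab.* 12, 1984.

[9] M. Demircigil, J. Heusel, M. Löwe, S. Upgang, F. Vermet. On a model of associative memory with huge storage capacity. *J. Stat. Phys.* 168, 2017.

[10] B. Derrida. A generalization of the random energy model which includes correlations between energies. *J. Physique Lett.* 46, 1985.

[11] B. Grechuk, A. Gorban, I. Tyukin. General stochastic separation theorems with optimal bounds. *Neural Networks* 138, 2021.

[12] D. Krotov, J. Hopfield. Dense associative memory for pattern recognition. *NeurIPS*, 2016.

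[13] C. Lucibello, M. Mézard. Exponential capacity of dense associative memories. *Phys. Rev. Lett.* 132, 077301, 2024.

[14] N. Merhav. Error exponents of typical random codes. *IEEE Trans. Inform. Theory* 64, 2018.

[15] H. Park. Beyond multiplicity correction: sharp retrieval thresholds for attention with correlated distractors. arXiv preprint, 2026.

[16] T. Petrova, E. Polyachenko, R. State. Geometric entropy and retrieval phase transitions in continuous thermal dense associative memory. arXiv:2604.07401, 2026.

[17] M. Radovanović, A. Nanopoulos, M. Ivanović. Hubs in space: popular nearest neighbors in high-dimensional data. *J. Mach. Learn. Res.* 11, 2010.

[18] H. Ramsauer et al. Hopfield networks is all you need. *ICLR*, 2021.

[19] D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.

[20] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*, second edition. Cambridge University Press, 2014.

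## Appendix A. The variational formula: complete proof

We use three standard properties of relative entropy. It is jointly convex. It is superadditive over coordinates when the reference law is a product. It satisfies

$$
\mathbb E_Qf\le D(Q\|\mu)+\log\mathbb E_\mu e^f. \tag{7}
$$

By (7), $\mathbb E_Q|x|^2$ and $\mathbb E_Q|y|^2$ are bounded over feasible laws, so $G$ is finite. By joint convexity, $D_S$ and $I_j$ are convex in $Q$.

Let $Q^\circ$ be the product law of the letters, with $h=0$. It has $D_S=I_j=0$. Mixing a feasible law with a little of $Q^\circ$ therefore makes all entropy constraints strict, at an arbitrarily small loss in the objective. For a fork with leaves $u,v$ and a corruption $h$, write $\Delta_N=\langle\xi_u+h,\xi_u-\xi_v\rangle$.

### A.1. Feasible forks occur

An *embedding* of $Y_k$ is a placement in which the target passes through an odd-numbered child at level $k+1$ and the competitor through an even-numbered child. Let $L_S$ be the density, under $Q^{\otimes N}$, of the letters on $S$ with respect to their product law. Put $L=L_{Y_k}$.

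**Lemma 9 (Truncated second moment).** *Suppose $D_S(Q)+\varepsilon<\alpha(S)$ for all prefixes. Let $W$ be a function of the letters on the fork with $0\le W\le L$. Suppose $W$ vanishes unless*

$$
L_S\le e^{N(D_S+\varepsilon)}\quad\text{for every prefix }S. \tag{8}
$$

*Then the average of $W$ over all embeddings has variance tending to zero, uniformly in $W$.*

*Proof.* Draw two embeddings independently and uniformly. The parity rule ensures that a common node occupies the same position in both. Their common nodes therefore form a prefix or the empty set. In the latter case the two values of $W$ are independent.

The probability of agreeing on a given prefix $S$ is at most $9e^{-N\alpha(S)}$. If the embeddings agree exactly on $S$, the two values are conditionally independent given the letters on $S$. Their covariance is then at most

$$
\mathbb E\big[\mathbb E(W\mid\text{letters on }S)^2\big]\le\mathbb E\big[L_S^2\,\mathbf 1\{L_S\le e^{N(D_S+\varepsilon)}\}\big]\le e^{N(D_S+\varepsilon)}.
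$$

Summing over the finitely many prefixes proves the lemma. ∎

### A.2. The lower bound

Fix $k$, $j$ and a feasible $Q$ with $I_j<\infty$. After mixing with $Q^\circ$, we may assume that Lemma 9 applies for all small $\varepsilon$, and that either $h=0$ or $\mathbb E|h|^2<r^2$.

Write $C=C_j$. Let $g$ be the conditional density, under $Q^{\otimes N}$, of the letters outside $C$ given $h$ and the letters on $C$. For $j=K$, put $g=1$. Let $\mathcal T$ be the event that (8) holds and

$$
g\le e^{N(I_j+\varepsilon)},\qquad|h|\le r\sqrt N,\qquad\Delta_N\le N(\Delta+\varepsilon).
$$

The law of large numbers gives $Q^{\otimes N}(\mathcal T)\to1$. Define

$$
W=L_C\int g\,\mathbf 1_{\mathcal T}\;Q^{\otimes N}(dh\mid\text{letters on }C).
$$

Without the indicator, the right side equals $L$. So $W$ satisfies the hypotheses of Lemma 9, and $\mathbb EW=Q^{\otimes N}(\mathcal T)$. The average of $W$ over embeddings is therefore at least $1/2$ w.h.p. By Markov's inequality, the average of $L_C$ is at most $N$ w.h.p.

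Every embedded copy of $C$ has the same number of extensions to an embedding of the fork, and this number is at least $e^{NA_j}/3$. On the two events above, there must be a copy of $C$ and a vector $h$ for which the average of $g\mathbf 1_{\mathcal T}$ over the extensions is at least $1/(3N)$. Hence at least

$$
\frac{e^{N(A_j-I_j-\varepsilon)}}{9N}
$$

extensions belong to $\mathcal T$. They give distinct competitors of one target under one admissible corruption. Each contributes at least $e^{-\lambda N(\Delta+\varepsilon)}$ to (1). Letting $\varepsilon\downarrow0$ and optimizing over $k,j,Q$ shows that $R_N/N\ge G-\delta$ w.h.p. for every $\delta>0$.

### A.3. The upper bound

Suppose that, for some $\delta>0$, the probability of $R_N>N(G+2\delta)$ stays bounded away from zero along a subsequence. By (2), we may restrict $h$ to a deterministic net $\mathcal H$ of the ball, of size $e^{O(N)}$, at a cost of $\delta N$ in (1). Select a target $u$ and $h\in\mathcal H$ with log-odds at least $N(G+\delta)$.

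*Selecting a fork.* Give each competitor its weight $e^{-\lambda\Delta_N}$. For some $k$, the competitors sharing exactly $k$ nonroot nodes with $u$ carry at least a fraction $1/K$ of the total weight. Discard all other competitors.

Start at the level-$k$ ancestor of $u$. As long as the current node has a child carrying at least a fraction $N^{-3}$ of its weight, move to that child. This procedure stops at a node $z$ of some level $j$. The logarithm of the weight below $z$ is at least $N(G+\delta)-O(\log N)$.

Passing to a further subsequence, there is an event $E$, with probability bounded away from zero, on which the selection succeeds with fixed values of $k$ and $j$. Condition on $E$, and draw a remaining leaf $v$ below $z$ with probability $\pi(v)$ proportional to its weight. Let $\mathbf Q$ be the joint law of $h$ and the letters on the selected fork. Write $\mathbb E'$ for expectation in this conditioned experiment.

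For every $v$, the log-weight below $z$ equals $-\log\pi(v)-\lambda\Delta_N$. Thus

$$
N(G+\delta)-O(\log N)\le\mathbb E'[-\log\pi(v)]-\lambda\,\mathbb E'\Delta_N. \tag{9}
$$

The selected copy of a prefix $S$ is one of $O(e^{N\alpha(S)})$ placements, and each placement has the product law before conditioning. Consequently,

$$
\text{the }S\text{-marginal of }\mathbf Q\text{ has density at most }O(e^{N\alpha(S)}). \tag{10}
$$

*Bounding the entropy below $z$.* Let $g$ now denote the conditional density under $\mathbf Q$ of the letters outside $C_j$, given $h$ and the letters on $C_j$. It exists by (10) and the finiteness of $\mathcal H$. Set $g=1$ where the conditioning variables have density zero. Then $g$ is a deterministic function that integrates to one for every value of those variables. We claim that

$$
\mathbb E'[-\log\pi(v)]+\mathbb E'\log g\le NA_j+o(N). \tag{11}
$$

For $j=K$, both terms on the left vanish. Let $j<K$, and return for a moment to the unconditioned sample. Fix a placement of $C_j$ and a vector of $\mathcal H$. Consider the children $w$ of its level-$j$ competitor node, omitting the target's child when $j=k$. Put

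$$
X_w=e^{-NA_j}\sum_{v\text{ below }w}g(v),
$$

where $g(v)$ is evaluated on the fork ending at $v$.

Given the letters on $C_j$, the variables $X_w$ are independent, and their means sum to at most $2^K$. Since $e^t\le1+2t$ on $[0,1]$,

$$
\mathbb E\exp\Big(\sum_w\min(X_w,1)\Big)\le\exp(2^{K+1}).
$$

There are $e^{O(N)}$ choices of placement and net vector. So, for a large constant $B$, w.h.p. all of them satisfy $\sum_w\min(X_w,1)\le BN$. This remains true w.h.p. after conditioning on $E$, and it applies in particular to the selected choice.

On this event, at most $BN$ children have $X_w>1$. By the stopping rule, their total $\pi$-mass is at most $BN^{-2}$. The leaves below the other children satisfy $\sum_vg(v)\le BNe^{NA_j}$. Markov's inequality under $\pi$ now shows that

$$
\frac{g(v)}{\pi(v)}\le N^2e^{NA_j}\quad\text{w.h.p. in the conditioned experiment.} \tag{12}
$$

It remains to pass to expectations. The probability that $-\log\pi(v)>\log P+t$ is at most $e^{-t}$. Use counting measure on $\mathcal H$, and write $g$ as a joint density divided by a marginal density. The numerator is at most $e^{O(N)}$ by (10). The denominator is below $e^{-t}$ with probability at most $|\mathcal H|e^{-t}$. Hence the positive part of $\log(g/\pi)$ has second moment $O(N^2)$. By Cauchy–Schwarz, the exceptional event in (12) contributes at most $o(N)$ to the expectation. This proves (11).

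*Reducing to one coordinate.* Let $\bar Q$ be the law under $\mathbf Q$ of the $i$th letters and the $i$th block of $h$, where $i$ is uniform. Then $N\Delta(\bar Q)=\mathbb E'\Delta_N$ and $\mathbb E_{\bar Q}|h|^2\le r^2$. Superadditivity, convexity and (10) give

$$
D_S(\bar Q)\le\alpha(S)+O(1/N).
$$

We also have $NI_j(\bar Q)\le\mathbb E'\log g$. To see this, apply superadditivity given all the conditioning variables. In the $i$th term, keep only their $i$th coordinates, which cannot increase the term. Then average over $i$ using convexity.

By (9) and (11), the objective in (4) at $\bar Q$ is at least $G+\delta-o(1)$. Mixing in $Q^\circ$ with weight $O(1/N)$ gives a feasible law. By concavity, its objective is still at least $G+\delta-o(1)$. This contradicts the definition of $G$ and proves Theorem 1. ∎

## Appendix B. Independent patterns: complete proofs

*Proof of Theorem 2.* The two objectives in (4) are $-\lambda\Delta$ and $\alpha-I-\lambda\Delta$. Convexity and the chain rule give

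$$
D_y\le I,\qquad D_{xy}\le D_x+I. \tag{13}
$$

Let $Q_-$ be the law with $\Delta<0$ provided by the hypothesis.

If $\alpha>\alpha_{\rm pair}$, some law has $\Delta\le0$ and satisfies the entropy constraints strictly. Mixing in a little of $Q_-$ gives a feasible law with $\Delta<0$, so $G>0$. If $\alpha>\alpha_{\rm bulk}$, some law has $D_x<\alpha$ and $I+\lambda\Delta_+<\alpha$. It is feasible by (13), and again $G>0$.

Conversely, suppose $G\ge0$. If the infimum of $\Delta$ over feasible laws is nonpositive, mixing near-minimizers with a vanishing amount of $Q_-$ shows that $\alpha_{\rm pair}\le\alpha$. Otherwise the first objective has a negative supremum. There are then feasible laws with $\Delta>0$ and $I+\lambda\Delta\le\alpha+o(1)$, so $\alpha_{\rm bulk}\le\alpha$. Hence $\alpha<\alpha_c$ implies $G<0$. ∎

*Proof of Theorem 3.* Norms and inner products in this proof are in $L^2(Q)$, and $z,z'$ denote fresh standard Gaussian variables. A real law with second moment $q$ and mean $b$ has relative entropy at least $\max\{J(q),b^2/2\}$ with respect to $\mathcal N(0,1)$.

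*The pair threshold.* Put $U=(x-y)/\sqrt2$, $V=(x+y)/\sqrt2$ and $t=\|U\|$. Then

$$
\Delta\ge t^2+\langle U,V\rangle-\sqrt2\,rt .
$$

If $\Delta\le0$, the chain rule and Cauchy–Schwarz give

$$
D_{xy}\ge J(t^2)+\frac{\langle U,V\rangle^2}{2t^2}\ge J(t^2)+\frac12(t-\sqrt2\,r)_+^2 .
$$

The right side is convex in $t$. It is minimized where $2t-1/t=\sqrt2\,r$, that is, at $t_r\in[1/\sqrt2,1)$, and its minimum is $d(r)$. Equality holds, with $\Delta=0$, for

$$
U\sim\mathcal N(0,t_r^2),\qquad V=\Big(\frac{\sqrt2\,r}{t_r}-1\Big)U+z,\qquad h=-\frac{rU}{t_r}. \tag{14}
$$

Put $\theta=(1-t_r^2)/(2t_r^2)$. Under (14),

$$
\|y\|^2=1+\theta,\qquad\|x\|^2=\tfrac12+r^2=1-(4t_r^2-1)\theta\le1-\theta .
$$

Since $J(1+\theta)\le J(1-\theta)$, we have $D_y\le D_x=J(\frac12+r^2)$. So $\alpha_{\rm pair}=d(r)/2$ under the stated condition. At $r=0$ the condition holds, because $d(0)=\frac12\log2$ and $J(\frac12)<0.1<\frac14\log2$.

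*The bulk threshold at $r=0$.* Put $q=\|x\|^2$ and $b=\langle x,y\rangle/\sqrt q$. Then $D_x\ge J(q)$ and $I\ge b^2/2$, with equality for

$$
x\sim\mathcal N(0,q),\qquad y=bx/\sqrt q+z. \tag{15}
$$

The minimum over $b$ of $b^2/2+\lambda(q-b\sqrt q)_+$ is $\kappa_\lambda q$, attained at $b=\min(\lambda,1)\sqrt q$. Hence

$$
\alpha_{\rm bulk}=\min_q\max\{J(q),\kappa_\lambda q\}=\kappa_\lambda q_\lambda ,
$$

which proves (6).

*The bulk threshold for $\lambda\ge1$ and any $r$.* Given $Q$, put $c=x+h$, $\nu=\|c\|$ and $s=\langle c,x\rangle$. As above,

$$
I+\lambda\Delta_+\ge\min_b\{b^2/2+(s-\nu b)_+\}=:I^*.
$$

We construct an admissible law with the same $x$-marginal, $\Delta\le0$ and $I=I^*$. By (13), this gives $\alpha_{\rm pair}\le\alpha_{\rm bulk}$ and completes the proof.

If $s\le0$, take $y=z$. If $0<s\le\nu^2$, then $I^*=s^2/(2\nu^2)$, and we take $y=sc/\nu^2+z$. If $s>\nu^2$, put $a=\|x\|$ and $\eta=\|h\|$. Then $I^*=s-\nu^2/2=(a^2-\eta^2)/2>0$. The cue

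$$
c'=\Big(1-\frac{\eta^2}{a^2}\Big)x+\frac\eta a\sqrt{a^2-\eta^2}\;z'
$$

satisfies $\|c'-x\|=\eta$ and $\langle c',x\rangle=\|c'\|^2=a^2-\eta^2$. Use this cue with $y=c'+z$. ∎

## Appendix C. Anisotropic patterns

*Proof of Theorem 4.* Write the first coordinates of the two blocks as $\sqrt\sigma x_0$ and $\sqrt\sigma y_0$. Let $Q_{a,b}$ shift $x_0$ by $a$ and $y_0$ by $b$, and leave everything else unchanged. Then

$$
D_x=\frac{a^2}2,\quad D_y=\frac{b^2}2,\quad D_{xy}=\frac{a^2+b^2}2,\quad\Delta=m+\sigma(1+a^2-ab).
$$

Taking $b=2a$ and $a^2=m/\sigma+1$ gives $\alpha_c\le2(m/\sigma+1)$.

For the lower bound, let $\alpha=tm/\sigma$ with $0<t<2$ fixed, and let $Q$ be feasible. The constraint $D_y\le\alpha$ gives $J(\mathbb Ey_0^2)\le\alpha$, and hence $\mathbb Ey_0^2\le(2+o(1))\alpha$. Since $x_0(x_0-y_0)\ge-y_0^2/4$, the first coordinate contributes at least $-(t/2+o(1))m$ to $\Delta$.

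For independent standard Gaussians $X,X'$ and $0<s\le1$, we have $\mathbb Ee^{-sX(X-X')}=(1+2s-s^2)^{-1/2}$. By (7), the other $m$ coordinates contribute at least

$$
\frac{m\log(1+2s-s^2)}{2s}-\frac{2\alpha}s .
$$

This is $(1-o(1))m$ for $s=\sigma^{-1/2}$. Therefore $G\le\alpha-\lambda(1-t/2-o(1))m$, which is eventually negative because $\alpha=o(m)$.

For the expected number of failures, take $b=(1+\sqrt2)a$ with $\sqrt2a^2$ slightly larger than $m/\sigma+1$. Then $\Delta<0$. Under the stated lower bound on $\alpha$, we may also arrange that $D_x\le D_{xy}/2<\alpha$. Let $\mathcal T$ be the event that

$$
|\log L_x-ND_x|\le\varepsilon N,\qquad\log L\le N(D_{xy}+\varepsilon),\qquad\Delta_N<0 .
$$

The targets $\xi$ with $Q^{\otimes N}(\mathcal T\mid\xi)\ge\frac12$ have $Q^{\otimes N}$-probability tending to one. Their probability under the pattern law is therefore at least $\frac12e^{-N(D_x+\varepsilon)}$. Each of them is outscored by an independent pattern with probability at least $\frac12e^{-N(D_{xy}-D_x+2\varepsilon)}$. So the expected number of outscored patterns is at least a constant times

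$$
\exp\big(N\min\{\alpha-D_x,\ 2\alpha-D_{xy}\}-3\varepsilon N\big).
$$

This grows exponentially for small $\varepsilon$. ∎

## Appendix D. Trained queries and free cues

We use two classical results.

- **The $\varepsilon$-net bound [5].** Suppose a family of events cuts out at most $\Pi$ subsets of any $2M$ points, and $pM\ge8$. The probability that $M$ independent samples all miss some member of probability at least $p$ is at most $2\Pi\,2^{-pM/2}$. A family of VC dimension $V$ cuts out at most $(n+1)^V$ subsets of $n$ points.
- **Urysohn's inequality [20].** A compact convex set $\mathcal K$ has volume at most that of a ball of radius $w(\mathcal K)=\mathbb E_\theta\max_{x\in\mathcal K}\langle\theta,x\rangle$, where $\theta$ is uniform on the unit sphere.

*Proof of Theorem 5.* Multiply the patterns by $\Sigma_N^{-1/2}$ and the cues by $\Sigma_N^{1/2}$. This preserves all scores and the VC dimension, so we may assume $\Sigma_N=\mathrm{Id}$. Part 1 is then (6) at $\lambda=1$, where $\kappa_1q_1=1/(2e)>\frac14\log2$.

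*Part 2.* Choose $\alpha'\in(\frac14\log2,\alpha)$. Form $M=e^{(\alpha-\alpha')N+o(N)}$ disjoint groups of $\lceil e^{\alpha'N}\rceil$ patterns. At $r=0$, the law (14) is $x\sim\mathcal N(0,\frac12)$, $y=x+z$. It satisfies the entropy constraints strictly at load $\alpha'$.

Under this law, $y-x$ is symmetric and independent of $x$. Thus $Q^{\otimes N}(B_F)\ge\frac12$ for every map $F$. Apply Lemma 9 to $W=L\,\mathbf 1_{B_F}\mathbf 1\{\text{(8) holds}\}$. For large $N$, uniformly in $F$, each group contains a pair in $B_F$ with probability at least $\frac12$.

As $F$ varies, these events cut out at most $(2MP^2+1)^{V_N}$ subsets of any $2M$ groups. The probability that some $F$ avoids all the groups is therefore at most $2(2MP^2+1)^{V_N}2^{-M/4}$, which tends to zero. A pair $(\xi_u,\xi_v)\in B_F$ forces $p_u(F(\xi_u))\le\frac12$ at every temperature.

*Part 3, above the threshold.* For $0<q<1$, the chi-squared lower tail is $\mathbb P(|\xi|^2\le qN)=e^{-NJ(q)+o(N)}$. Since $J(1/e)=1/(2e)<\alpha$, w.h.p. some pattern has $|\xi_u|^2\le N/e$.

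Every open half-space whose boundary meets the centered ball of radius $\sqrt{N/e}$ has Gaussian measure at least $e^{-N/(2e)-o(N)}$. Half-spaces have VC dimension $N+1$. By the $\varepsilon$-net bound, w.h.p. all these half-spaces contain a pattern. So every nonzero cue scores some competitor above $\xi_u$. The zero cue gives it weight $1/P$.

*Part 3, below the threshold.* Choose $2\alpha<q'<q<1/e$, so that $J(q)>\alpha$. Let $\mathcal K$ be the convex hull of all patterns, and $\mathcal K_u$ the hull of all but $\xi_u$. For a standard Gaussian $z$,

$$
\mathbb E\big(w(\mathcal K)-\sqrt{q'N}\big)_+\le P\,\mathbb E\big(z-\sqrt{q'N}\big)_+\to0 .
$$

Hence w.h.p. $w(\mathcal K_u)\le w(\mathcal K)\le\sqrt{qN}$ for every $u$.

Among sets of a given volume, a centered ball has the largest Gaussian measure. By Urysohn's inequality and the independence of $\xi_u$ and $\mathcal K_u$,

$$
\mathbb P\big(\xi_u\in\mathcal K_u,\ w(\mathcal K_u)\le\sqrt{qN}\big)\le e^{-NJ(q)+o(N)} .
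$$

Summing over $u$ shows that w.h.p. every pattern is strictly separated from the others by a hyperplane. Large multiples of its normal vector give the required cues. ∎

## Appendix E. Fixed points and other ensembles

### E.1. Fixed points

*Proof of Proposition 6.* If $G(\lambda,r)<0$, then w.h.p. $1-p_u(c)$ is exponentially small, uniformly over $u$ and over $c$ in the ball around $\xi_u$. By (2), so is $|T(c)-\xi_u|$. The Jacobian of $T$ is $\lambda$ times the covariance of the patterns under $p(c)$. Its norm is at most $\lambda\sum_{v\ne u}p_v(c)|\xi_v-\xi_u|^2$, which is also exponentially small. Banach's fixed point theorem gives the first claim. Moreover, (2) gives $G(\lambda,r)\le G(\lambda,0)+2\lambda B_0r$.

For the second claim, put

$$
\psi_c(\beta)=\log\sum_ve^{\beta\langle c,\xi_v-c\rangle}.
$$

This function is convex, and $\psi_c'(\lambda)=\langle c,T(c)-c\rangle$. So $\lambda$ minimizes $\psi_c$ whenever $c$ is a fixed point.

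Let $u$ attain $R_N(\lambda,0)$. By Theorem 1 at $\lambda$ and at $\beta$, there is $\delta>0$ with $\psi_{\xi_u}(\lambda)\ge\psi_{\xi_u}(\beta)+\delta N$ w.h.p. By (2), moving the cue by at most $\varepsilon\sqrt N$ changes both values by $O(\varepsilon N)$. For small $\varepsilon$, no such cue is a fixed point.

Now take standard Gaussian patterns and $r=0$. An exceptional $\lambda$ minimizes the convex function $G(\cdot,0)$ with a positive value. If there were two exceptions, $G$ would be a positive constant on an interval. Pick an interior point $\lambda\ne1$.

Replacing $Q$ by the centered Gaussian law with the same second moments preserves $\Delta$ and does not increase $D_x$, $D_y$, $D_{xy}$ or $I$. The feasible covariance matrices form a compact set, so (4) is attained. Since $G$ is locally constant, the optimizer has $\Delta=0$. Positivity forces $j=0$, and thus $0<G\le\alpha-q/2$, where $q=\mathbb Ex^2$.

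By (13), the laws (15) are then feasible for $b$ near $\sqrt q$. Their objective $\alpha-b^2/2-\lambda(q-b\sqrt q)$ equals $\alpha-q/2$ at $b=\sqrt q$, with derivative $(\lambda-1)\sqrt q\ne0$. A nearby $b$ exceeds $G$, which is a contradiction. ∎

### E.2. Clusters

*Proof of Corollary 7.* Let $\gamma$ be the supremum of $-\Delta$ over both forks and all feasible laws. Then $\lambda\gamma\le G\le\alpha_1+\alpha_2+\lambda\gamma$, so it suffices to find the sign of $\gamma$.

Under the product law, $x$ and $y$ have correlation $\tau=0$ on $Y_0$ and $\tau=\rho$ on $Y_1$. Direct integration gives

$$
\mathbb Ee^{-sx(x-y)}=\big(1+2s(1-\tau)-s^2(1-\tau^2)\big)^{-1/2}.
$$

The minimum is attained at $s=1/(1+\tau)$ and equals $e^{-d_\tau}$, where $d_\tau=\frac12\log\frac2{1+\tau}$. By (7), $-s\Delta\le D_{Y_k}-d_\tau$. The budgets of the two full forks are $2\alpha_1+2\alpha_2$ and $\alpha_1+2\alpha_2$. The two stated inequalities therefore imply $\gamma<0$.

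For the converse, tilt the product law by $e^{-sx(x-y)}$ at the minimizing $s$. The tilted law has $\Delta=0$ and $D_{Y_k}=d_\tau$. Its density depends on both leaf letters, and every proper prefix omits a leaf. By the chain rule, there is $\eta=\eta(\rho)>0$ with $D_S\le d_\tau-\eta$ for all proper prefixes.

Suppose the budget of the full fork exceeds $d_\tau$, and let $\alpha_2<\min\{\eta/2,\ 0.07\}$. A proper prefix containing all level-one nodes of the fork has budget greater than $d_\tau-2\alpha_2$, so its constraint is strict. The remaining prefixes lie in a single branch of $Y_0$. The marginal density of such a branch depends only on its block, whose variance is $\frac12$ or $\frac32$. Hence

$$
D_S\le J(\tfrac12)<0.1<\tfrac14\log2-\alpha_2<\alpha_1 .
$$

All constraints are strict, so increasing $s$ slightly gives a feasible law with $\Delta<0$. Thus $\gamma>0$. ∎

### E.3. Radial laws

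*Proof of Proposition 8.* The directions of the patterns are uniform and independent of their radii. The cosine between two directions has density proportional to $(1-s^2)^{(N-3)/2}$, and hence rate function $-\frac12\log(1-s^2)$.

Let $\alpha>\alpha_c$. There is a triple $(a,b,s)$ with $D_x,D_y<\alpha$ and $D_{xy}<2\alpha$ for which either $\Delta<0$ or $\alpha-I>\lambda\Delta$. In the pair case, strictness is obtained by increasing $s$ slightly.

Split the sample into two halves and take small open intervals around $a$, $b$ and $s$. W.h.p. the first half has at least $e^{N(\alpha-D_x-\varepsilon)}$ radii near $a$, and the second has at least $e^{N(\alpha-D_y-\varepsilon)}$ radii near $b$. Given the radii, the events that the cosines between these two sets lie near $s$ are pairwise independent, by rotational invariance. Their expected number diverges, so by Chebyshev's inequality at least half that number occur w.h.p.

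In particular one such pair exists, and some target has at least $\frac12e^{N(\alpha-I-2\varepsilon)}$ such competitors. For small intervals and small $\varepsilon$, either alternative gives failure.

Let $\alpha<\alpha_c$. Every triple with $D_x,D_y\le\alpha$ and $D_{xy}\le2\alpha$ has $\Delta>0$ and $I+\lambda\Delta>\alpha$. By compactness and lower semicontinuity, there is $\varepsilon\in(0,1)$ such that

$$
(\alpha-I)_+-\lambda\Delta\le-3\varepsilon \tag{16}
$$

whenever the three constraints hold with an additional slack $\varepsilon$.

W.h.p. all radii lie in a fixed interval $[0,B]$. Around each triple in $[0,B]^2\times[-1,1]$, choose a box on which $\lambda\Delta$ varies by at most $\varepsilon$. Make it small enough that the infimum of the rate function on each side is at least the rate at the center, capped at $3\alpha+1$, minus $\varepsilon/4$. Take a finite subcover.

If the center of a box violates a relaxed constraint, Markov's inequality shows that w.h.p. the box contains no pair of patterns. For any other box and any given target, the number of competitors in the box is binomial with mean at most $e^{N(\alpha-I+\varepsilon/2+o(1))}$. By Chernoff's bound, w.h.p. this number is at most $e^{N((\alpha-I)_++\varepsilon)}$ for all targets at once. By (16), each box contributes at most $e^{-\varepsilon N}$ to the odds against any target. Summing over the finitely many boxes shows that all patterns are retrieved. ∎
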